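# Minimax Rates for Testing a Sparse Block with Sparse Nuisance under Gaussian Designs: The Role of Intermediate Score Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive score tests combine several powers of the scores. Without nuisance parameters, however, a sum of squares and a test for large coordinates already attain the minimax rate. We show that a high-dimensional nuisance parameter changes this. We test $p$ coefficients, at most $s$ of them nonzero, in the presence of a $k$-sparse nuisance vector of length $q$. The design is Gaussian with an unknown, well-conditioned covariance, the coefficient norms are bounded, the dimensions are polynomial in $n$, and $s\le k\le n^{1-\epsilon}$. For linear and logistic regression with $k^2=o(q)$, and with $pk\le n^2$ or $k\le n^{4/5}$, the smallest detectable value of $n\|\beta\|^2$ is, up to logarithmic factors,
$$\frac{k^2}{n}+\min\Big\{s,\ \ \sqrt p+\frac{k^{3/2}\sqrt p}{n},\ \ \sqrt{s(\sqrt p+k^2/n)}\Big\}.$$
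The last term is attained by fourth-order products of corrected scores, and it can be polynomially smaller than the other two. One test attains the rate without knowing $s$ or the covariance. For error control conditional on the design, we also determine the rate when $k\ge n^{3/4}$ and $k^2/n\le\sqrt p\le s$. There, every even power from four upward determines the rate in some regime. The test uses exhaustive search.

**Keywords:** Adaptive Test, Minimax Separation Rate, Nuisance Parameter, Sum of Powered Scores

## 1. Introduction

Many genetic studies ask whether a large set of covariates affects an outcome after adjustment for another large set. For this problem, Wu et al. (2020) fit a sparse generalized linear model (GLM) under the null hypothesis. Following Pan et al. (2014), they then combine sums of the $\gamma$th powers of the scores over $\gamma\in\{1,\dots,6,\infty\}$. Powers such as 4 and 6 often win in their simulations, but their asymptotic analysis singles out only $1$, $2$ and $\infty$. That power analysis treats the null mean as known. Their null theory requires consistent selection of the nuisance variables, and it requires most tested covariates to be mean-independent of those variables. Two questions remain. What can be detected without these conditions? And is there an asymptotic reason to use intermediate powers?

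Classical theory suggests a negative answer to the second question. For an $s$-sparse mean of a $p$-dimensional Gaussian vector, the critical squared norm is $\min(s,\sqrt p)$ up to a logarithm (Baraud, 2002; see Ingster et al., 2010, for regression). A test for large coordinates attains the first term, and the sum of squares attains the second. Other powers help against particular alternatives (He et al., 2021; Kock and Preinerstorfer, 2023), but they cannot improve this rate polynomially.

We show that they can once the nuisance parameter must be estimated. We work with Gaussian designs and with signals no denser than the nuisance, so that $s\le k$. After the best correction we construct, the scores still carry small biases. Once $k\gg n^{2/3}$, these biases overwhelm the noise in a sum of squares. A higher power suppresses them and still accumulates signals that are too weak to be seen individually.

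Theorem 1 gives a test that exploits this effect. It needs no minimum signal condition and no sparsity of the precision matrix. Theorem 2 shows that its rate is optimal up to logarithms in linear and logistic regression, when $k^2=o(q)$ and either $pk\le n^2$ or $k\le n^{4/5}$. Theorem 3 treats a further range under conditional error control, in which the powers $6,8,\dots$ enter in turn.

Section 2 presents the test and the theorems, Section 3 gives examples, and Section 4 discusses what remains open. Assumptions and proofs are in the Appendices.

## 2. Methods

### 2.1. Notation and model

We observe $n$ independent copies of $(Y_i,X_i,Z_i)$ from a canonical GLM with inverse link $\mu$:
$$E(Y_i\mid X_i,Z_i)=\mu(X_i\beta+Z_i\vartheta),\qquad \beta\in\mathbb R^p,\ \vartheta\in\mathbb R^q .$$
We test $H_0:\beta=0$. Write $\theta=(\beta,\vartheta)$ and $W_i=(X_i,Z_i)\sim N(0,\Sigma)$, and let $\mathbb X,\mathbb Z,\mathbb W$ be the design matrices. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\circ$ the entrywise product, and $N$ a standard normal variable.

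Fix $B\ge2$ and $\epsilon\in(0,1/2)$. The parameters satisfy $\|\beta\|_0\le s$, $\|\vartheta\|_0\le k$ and $\|\beta\|,\|\vartheta\|\le B$. Let $\Theta_0$ contain those with $\beta=0$, and $\Theta_1(r)$ those with $n\|\beta\|^2\ge r$. For a test $\Psi$, define
$$\operatorname{Risk}(\Psi,r)=\sup_{\Sigma}\sup_{\Theta_0}E\Psi+\sup_\Sigma\sup_{\Theta_1(r)}E(1-\Psi),$$
$$\operatorname{CRisk}(\Psi,r)=\sup_\Sigma E\sup_{\Theta_0}E(\Psi\mid\mathbb W)+\sup_\Sigma E\sup_{\Theta_1(r)}E(1-\Psi\mid\mathbb W),$$
where $\Sigma$ ranges over matrices with spectrum in $[1/B,B]$. The second criterion asks for small errors at every parameter value given the observed design. It is at least as large as the first.

Put
$$\kappa=k/n,\qquad h=k^2/n,\qquad t_\gamma=\sqrt p+h+\kappa^{\gamma/2}\sqrt{pk}.$$
Our two rates are
$$R=h+\min\Big\{s,\ \inf_{\gamma=2,4,\dots}s^{1-2/\gamma}t_\gamma^{2/\gamma}\Big\},$$
$$R_0=h+\min\Big\{s,\ \sqrt p+\kappa\sqrt{pk},\ \sqrt{s(\sqrt p+h)}\Big\}.$$

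### 2.2. Related existing methods

Zhang and Cheng (2017) use maxima of debiased estimates. Guo et al. (2021) debias a quadratic functional, and Yang et al. (2022) orthogonalize a quadratic score statistic. The null theories of these tests require sparsity of order at most $\sqrt n$. Cai and Guo (2017) identified the squared bias $(k\log q/n)^2$ for a single coefficient under unknown covariance. This is the origin of our additive term $h$, and a condition like $k^2=o(q)$ appears in their lower bound too.

Among minimax results, Carpentier and Verzelen (2021) test whether the whole coefficient vector is sparse, and Xie and Huang (2026) test one linear functional with general loadings. Neither concerns the vanishing of a prescribed block. Tolerant testing (Ingster, 2001; Kania et al., 2025) shows that the chi-squared test can be suboptimal when the null is enlarged to a given norm ball. Here the null is exact, and determining which biases the nuisance can create is part of the problem.

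We borrow several ideas. Choosing correction weights by constraints on the design is due to Javanmard and Montanari (2014). Products over independent subsamples parallel the U-statistics of He et al. (2021). The lower bounds use moment matching (Lepski et al., 1999; Ingster, 2001) and a version of the soft-covering argument of Wyner (1975).

### 2.3. New test statistics

Let $g$ be the smallest even integer with $g\ge1/\epsilon$, and set $\Gamma=\{2,4,\dots,g\}$ and $\Lambda=\log^2n$. Split the data into folds $0,\dots,g$, each of size $m=\lfloor n/(g+1)\rfloor$. A subscript $l$ on a data matrix refers to fold $l$, and $Y^{(l)}$ is its response vector.

**Null fit.** Let $\hat\vartheta$ minimize $\|Y^{(0)}-\mu(\mathbb Z_0\vartheta')\|$ over $k$-sparse vectors $\vartheta'$ of norm at most $B$ whose entries are multiples of $1/n$.

**Weights.** Let $\mathcal T$ be the set of triples $(\beta,\vartheta,\vartheta')$ of $k$-sparse vectors of norm at most $B$. For such a triple, put
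$$d^2=\|\beta\|^2+\|\vartheta-\vartheta'\|^2+\kappa,\qquad \Delta_l=\mu(\mathbb X_l\beta+\mathbb Z_l\vartheta)-\mu(\mathbb Z_l\vartheta').$$
Let $a_0=\min_{t^2\le2B^3}E\mu'(tN)>0$. We call $m\times p$ matrices $A_1,\dots,A_g$ *admissible* if the following hold, with $G_l=A_l^\top A_l/m$.

**(A1)** The diagonal entries of each $G_l$ are at most $\Lambda$. If $p\le k^2$, then also $\|G_l\|\le\Lambda(1+p/n)$ and $\|G_l\circ G_{l'}\|\le\Lambda$ for $l\ne l'$.

**(A2)** For each triple in $\mathcal T$, there are $a\in[a_0,1]$ and $J\supseteq\operatorname{supp}\beta$ such that the vectors $b_l=A_l^\top\Delta_l/\sqrt m-a\sqrt m\,\beta$ satisfy, for all $1\le l\le g$ and $\gamma\in\Gamma$,
$$\sum_{j\in J}b_{lj}^2\le\Lambda kd^2,\qquad \max_{j\notin J}b_{lj}^2\le\Lambda d^2,\qquad \Big|\sum_{j\notin J}\prod_{l=1}^\gamma b_{lj}\Big|\le(\Lambda d^2)^{\gamma/2}\sqrt{pk}.$$

Admissibility depends on the data only through the design. The admissible set is compact, and we take its lexicographically smallest element. If it is empty, the test accepts.

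**Statistics.** The corrected scores are $U_l=A_l^\top\{Y^{(l)}-\mu(\mathbb Z_l\hat\vartheta)\}/\sqrt m$. Let $\psi$ clip its argument to $[-6\Lambda,6\Lambda]$, and define
$$L(\gamma)=\sum_{j=1}^p\prod_{l=1}^\gamma\psi(U_{lj}),\qquad L(\infty)=\sum_{j=1}^p(|U_{1j}|-2\Lambda)_+^2.$$
The test $\Psi^*$ rejects if $L(\infty)>\Lambda^2h$. When $p\le k^2$, it also rejects if $L(\gamma)>\Lambda^{2\gamma}t_\gamma$ for some $\gamma\in\Gamma$.

**Remark 1** *The last inequality in (A2) is the essential constraint. It couples the weights of different folds and prevents their biases from aligning. Bounding each fold separately would give $p$ in place of $\sqrt{pk}$.*

### 2.4. Type I error and power

**Theorem 1.** *Assume C1–C3 in Appendix A: a well-conditioned Gaussian design, a bounded variance function, polynomial dimensions, and $s\le k\le n^{1-\epsilon}$. Then*
$$\operatorname{CRisk}(\Psi^*,R\log^{10}n)\to0.$$
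*The test uses $k$, $B$ and $\epsilon$, but neither $s$ nor $\Sigma$.*

**Remark 2** *Theorem 1 accounts for fitting a misspecified null model under the alternative. The term $\kappa^{\gamma/2}\sqrt{pk}$ in $t_\gamma$ is the accumulated effect of the small biases. It is at most the noise level $\sqrt p$ exactly when $k\le n^{\gamma/(\gamma+1)}$.*

### 2.5. Minimax optimality

**Theorem 2.** *Consider linear regression with $N(0,1)$ errors, or logistic regression. Under C1–C3 and $k^2=o(q)$,*
$$\inf_\Psi\operatorname{Risk}(\Psi,R_0/\log^{13}n)\to1.$$

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $pk\le n^2$, or $k\le n^{4/5}$, or $s\le\sqrt p$. Then, up to logarithmic factors, $R_0$ is the minimax separation rate for both risks, and $\Psi^*$ attains it.*

Indeed, $\kappa^2\sqrt{pk}\le h$ in the first case, and $\kappa^2\sqrt{pk}\le\sqrt p$ in the second. In both cases, taking $\gamma\in\{2,4\}$ gives $R\le2R_0$. In the third case, $R=R_0=h+s$.

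**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $k\ge n^{3/4}$ and $k^2/n\le\sqrt p\le s$. Then*
$$\inf_\Psi\operatorname{CRisk}(\Psi,R/\log^{13}n)\to1,$$
*even if $\Sigma=I$ is known. Thus $R$ is the conditional minimax rate in this range, up to logarithmic factors.*

The next result shows that the bias term for the sum of squares is unavoidable for rotation-invariant tests.

**Proposition 1.** *Under the assumptions of Theorem 2, let $\lambda=\min\{\sqrt{pk},n,p\}$ and suppose that $k,\lambda\to\infty$. Every test invariant under $\mathbb X\mapsto\mathbb XO$ for all orthogonal $O$ has $\operatorname{Risk}(\Psi,\kappa\lambda/\log^5n)\ge1-o(1)$, even for $s=1$.*

## 3. Examples

We work under the assumptions of Theorem 2 and suppress logarithms.

**The fourth power.** Let $p=n$ and $k=n^{3/4}$. Corollary 1 gives the following rates for $n\|\beta\|^2$.

| Signal sparsity | Bound from $\gamma\in\{2,\infty\}$ | Minimax rate |
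|---|---|---|
| $s\le n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $n^{1/2}\le s\le n^{5/8}$ | $s$ | $s^{1/2}n^{1/4}$ |
| $n^{5/8}\le s\le n^{3/4}$ | $n^{5/8}$ | $s^{1/2}n^{1/4}$ |

At $s=n^{5/8}$, the fourth power attains $n^{9/16}$. By Proposition 1, no rotation-invariant test improves on $n^{5/8}$.

**Every even power.** Fix an even $\gamma\ge4$ and an exponent $b$ with
$$\max\Big\{\frac34,\frac{\gamma-2}{\gamma-1}\Big\}<b<\frac{\gamma}{\gamma+1}.$$
Take $\epsilon\le1-b$, $s=k=n^b$ and $\sqrt p=n^{b-y}$, with $y>0$ small. Then $t_{\gamma'}\gg s$ for even $\gamma'<\gamma$, and $t_{\gamma'}\asymp\sqrt p$ for $\gamma'\ge\gamma$. By Theorems 1 and 3, the conditional minimax rate is
$$s^{1-2/\gamma}p^{1/\gamma}=n^{b-2y/\gamma}.$$
Every other power in the definition of $R$ gives a polynomially larger value.

## 4. Discussion

The ranges in Corollary 1 contain the growth condition $pk^4=o(n^2)$ of Wu et al. (2020). The polynomial advantage of intermediate powers appears outside that condition, at $k\gg n^{2/3}$.

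Several questions remain open. When $k>n^{4/5}$, $pk>n^2$ and $s>\sqrt p$ all hold, we only place the unconditional rate between $R_0$ and $R$. Theorem 3 settles the conditional rate in the part of this region where $\sqrt p\ge k^2/n$. We do not treat $s>k$ or non-Gaussian designs. Finally, $\Psi^*$ has conservative thresholds and uses exhaustive search, and we do not know whether a polynomial-time test attains its rate.

## Appendix A. Assumptions

**C1.** The rows $W_i$ are independent $N(0,\Sigma)$ vectors, and the spectrum of $\Sigma$ lies in $[1/B,B]$.

**C2.** The response follows a fixed canonical GLM with unit dispersion and natural parameter space $\mathbb R$, and $0<\mu'\le1$.

**C3.** We have $1\le s\le\min(p,k)$, $k\le n^{1-\epsilon}$ and $p+q\le n^B$. The parameters obey the sparsity and norm bounds of Section 2.1.

Under C2, the errors $e_i=Y_i-\mu(W_i\theta)$ satisfy $E\{\exp(te_i)\mid\mathbb W\}\le\exp(t^2/2)$. Linear and logistic regression both satisfy C2. Below, $c$ and $C$ denote positive constants depending only on $B,\epsilon,\mu$, and $n$ is sufficiently large.

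## Appendix B. Proof of Theorem 1

Write $K=k\log n$, so that $K=o(m)$.

**Lemma 1.** *With probability tending to one, uniformly in $\Sigma$, admissible weights exist and*
$$cmd^2-Ck\le\|\Delta_0\|^2\le Cmd^2\quad\text{for all triples in }\mathcal T.\tag{1}$$

*Proof.* We show that the first $p$ columns of $\mathbb W_l\Sigma^{-1}$ form admissible weights. Their rows $\Xi_i$ are $N(0,\Omega)$ with $\|\Omega\|\le B$.

*Condition (A1).* Standard Gaussian bounds give $\max_j(G_l)_{jj}\le C$, $\|G_l\|\le C(1+p/n)$ and $\max_{i,j}\Xi_{ij}^2\le C\log n$, with probability tending to one.

Suppose $p\le k^2$, and condition on $G_{l'}$. With $D_i=\operatorname{diag}(\Xi_i)$,
$$G_l\circ G_{l'}=m^{-1}\sum_{i\in\text{fold }l}D_iG_{l'}D_i.$$
Multiply each summand by the indicator of $\max_j\Xi_{ij}^2\le C\log n$. The resulting matrices are independent and positive semidefinite, with norm at most $r_n=C(1+p/n)\log n/m=o(1/\log n)$. Their expectations sum to at most $\Omega\circ G_{l'}$. This has norm at most $C$, by Schur's inequality $\|P\circ Q\|\le\|P\|\max_jQ_{jj}$ for positive semidefinite $P,Q$.

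By the matrix Chernoff inequality (Tropp, 2012), the norm of their sum exceeds $t\ge eC$ with probability at most $p(eC/t)^{t/r_n}$. Taking $t=e^2C$ proves (A1).

*Condition (A2) for one triple.* Fix a triple and a set $S\supseteq\operatorname{supp}\beta$ with $|S|\le k$. For any prescribed $C_0$, the bounds below hold with probability at least $1-e^{-C_0K}$ after enlarging $C$.

Put $\eta_i=W_i\theta$ and $\eta_i'=Z_i\vartheta'$, and write $\Delta_{li}=\mu(\eta_i)-\mu(\eta_i')$ for $i$ in fold $l$. We have $\operatorname{Cov}(\Xi_i,\eta_i)=\beta$ and $\operatorname{Cov}(\Xi_i,\eta_i')=0$. Gaussian regression therefore gives $\Xi_i=N_i\beta+\Xi_i^\perp$. Here $N_i$ is linear in $(\eta_i,\eta_i')$, $\|\beta\|^2EN_i^2\le B$, and $\Xi_i^\perp$ is independent of $(\eta_i,\eta_i')$. Stein's identity gives $E(\Xi_i\Delta_{li})=a\beta$ with $a=E\mu'(\eta_i)\in[a_0,1]$. Hence
$$b_l=\frac{\beta}{\sqrt m}\sum_i\{N_i\Delta_{li}-E(N_i\Delta_{li})\}+\frac{\|\Delta_l\|}{\sqrt m}\,\zeta_l,\tag{2}$$
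where $\zeta_1,\dots,\zeta_g$ are independent centered Gaussian vectors with covariance at most $BI$.

Now $|\Delta_{li}|\le|\eta_i-\eta_i'|$, and $\eta_i-\eta_i'$ is Gaussian with variance at most $Bd^2$. By Bernstein's inequality, $\|\Delta_l\|^2\le Cmd^2$ for $0\le l\le g$, and the first term in (2) has norm at most $Cd\sqrt K$. That term is supported on $S$.

A union bound gives $\sum_{j\in S'}\zeta_{lj}^2\le C_1K$ for all sets $S'$ with $|S'|\le(g+1)k$. Let $J$ consist of $S$ together with the positions of the $\min(k,p)$ largest entries of each $|\zeta_l|$. Then $\zeta_{lj}^2\le C_1\log n$ off $J$. This proves the first two inequalities of (A2), with $C\log n$ in place of $\Lambda$.

Let $\psi_0$ clip at $\pm\sqrt{C_1\log n}$. Given $\zeta_2,\dots,\zeta_\gamma$, the sum $\sum_{j\le p}\prod_{l\le\gamma}\psi_0(\zeta_{lj})$ is an odd function of $\zeta_1$, with Lipschitz constant at most $\sqrt p\,(C_1\log n)^{(\gamma-1)/2}$. By Gaussian concentration, its absolute value is at most $C(\log n)^{\gamma/2}\sqrt{pk}$. The terms with $j\in J$ obey the same bound, because $|J|\le\min\{p,(g+1)k\}\le C\sqrt{pk}$. Multiplying by $\prod_{l\le\gamma}(\|\Delta_l\|/\sqrt m)$ proves the third inequality, again with $C\log n$ in place of $\Lambda$.

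*The lower bound in (1) for one triple.* With probability at least $1/2$, a row has $|\eta_i|,|\eta_i'|\le C$ and $(\eta_i-\eta_i')^2\ge c(d^2-\kappa)$. Since $\mu'$ is bounded below on compact sets, such a row has $\Delta_{0i}^2\ge c(d^2-\kappa)$. At least $m/4$ rows are of this kind, except with probability at most $e^{-m/8}$.

*Uniformity.* For each choice of the three supports, take an $n^{-C_2}$-net of the corresponding triples. These nets contain $e^{O(K)}$ points in total, so the bounds above hold at all of them when $C_0$ is large.

The norms $\|\mathbb W_l\|$ are polynomially bounded with probability tending to one. Passing from a net point to a nearby triple, with the same $a$ and $J$, thus changes every quantity in (1) and (A2) by at most $n^{C-C_2}$. Choose $C_2$ large first, and then $C_0$. Since $d^2\ge1/n$ and $\Lambda/\log n\to\infty$, the lemma follows. ∎

From now on, condition on a design satisfying Lemma 1, and let the weights be any admissible ones. All probability bounds below are uniform in $\theta$ and in such designs.

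**Lemma 2.** *With probability tending to one, the triple $(\beta,\vartheta,\hat\vartheta)$ has $d^2\le C\|\beta\|^2+C\kappa\log n$.*

*Proof.* Round $\vartheta$ toward zero to a grid point $\vartheta^\circ$, so that $\|\vartheta-\vartheta^\circ\|^2\le\kappa$. Let $\hat\Delta$ and $\Delta^\circ$ be the values of $\Delta_0$ at $\hat\vartheta$ and $\vartheta^\circ$, and let $e$ be the error vector of fold 0. The grid has $e^{O(K)}$ points. The definition of $\hat\vartheta$ and a sub-Gaussian union bound give
$$\|\hat\Delta\|^2\le\|\Delta^\circ\|^2+2\langle e,\Delta^\circ-\hat\Delta\rangle\le\|\Delta^\circ\|^2+C\sqrt K(\|\Delta^\circ\|+\|\hat\Delta\|).$$
Thus $\|\hat\Delta\|^2\le C\|\Delta^\circ\|^2+CK$. Now apply (1) to both sides. ∎

Condition also on fold 0, on the event of Lemma 2. Take $a,J,b_l$ from (A2), and put $\beta^*=a\sqrt m\,\beta$, so that $\|\beta^*\|^2\asymp n\|\beta\|^2$. Then
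$$U_l=M_l+\xi_l,\qquad M_l=\beta^*+b_l,$$
where the $\xi_l$ are independent and centered, with $\operatorname{Cov}(\xi_l)\preceq G_l$. By (A1), the event $\mathcal E=\{\max_{l,j}|\xi_{lj}|\le\Lambda\}$ has probability at least $1-2gpe^{-\Lambda/2}$, which tends to one. By (A2) and Lemma 2,
$$\sum_{j\in J}b_{lj}^2\le C\Lambda\kappa\|\beta^*\|^2+\Lambda^2h.\tag{3}$$

**(i) The statistic $L(\infty)$.** Under $H_0$, we have $|b_{1j}|\le\Lambda$ off $J$. On $\mathcal E$, therefore, $L(\infty)\le\sum_{j\in J}b_{1j}^2\le\Lambda^2h$, and this statistic does not reject.

For general $\beta$, the triangle inequality and (3) show that $L(\infty)$ rejects on $\mathcal E$ unless
$$\|(|\beta^*|-3\Lambda)_+\|\le2\Lambda\sqrt h+C\sqrt{\Lambda\kappa}\,\|\beta^*\|.\tag{4}$$
It remains to consider parameters that satisfy (4), which include the null. Since $\|\beta^*\|\le3\Lambda\sqrt s+\|(|\beta^*|-3\Lambda)_+\|$ and $\Lambda\kappa\to0$, they satisfy
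$$\|\beta^*\|^2\le C\Lambda^2(s+h)\le C\Lambda^2k.\tag{5}$$
Hence $d^2\le C\Lambda^2\kappa$. From (3), (4) and (A2), we obtain
$$\sum_{|\beta_j^*|>4\Lambda}\beta_j^{*2}+\sum_{j\in J}b_{lj}^2\le C\Lambda^3h,\qquad \max_{j\notin J}b_{lj}^2\le C\Lambda^3\kappa,\qquad \Big|\sum_{j\notin J}\prod_{l\le\gamma}b_{lj}\Big|\le C\Lambda^{3\gamma/2}t_\gamma.\tag{6}$$

**(ii) Finite powers.** Let $p\le k^2$ and $\gamma\in\Gamma$. Define
$$F=\{j\in J:\ |\beta_j^*|>4\Lambda\ \text{ or }\ \max_l|b_{lj}|>\Lambda\}.$$
By (6), $|F|\le C\Lambda h$, and $|M_{lj}|\le5\Lambda$ off $F$. On $\mathcal E$, clipping has no effect off $F$. Hence $L(\gamma)$ differs from $L^\circ=\sum_{j\notin F}\prod_{l\le\gamma}U_{lj}$ by at most $C\Lambda^{\gamma+1}h$.

Put $P_\gamma=\sum_{j\notin F}\beta_j^{*\gamma}$. Young's inequality gives
$$\Big|\prod_{l\le\gamma}M_{lj}-\beta_j^{*\gamma}\Big|\le\tfrac12\beta_j^{*\gamma}+C\max_l|b_{lj}|^\gamma.$$
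Sum this over $J\setminus F$, where $|b_{lj}|^\gamma\le\Lambda^{\gamma-2}b_{lj}^2$, and use (6) both on and off $J$. We get
$$|EL^\circ-P_\gamma|\le P_\gamma/2+C\Lambda^{3\gamma/2}t_\gamma.$$

For a nonempty $I\subseteq\{1,\dots,\gamma\}$, let $c_{I}$ have entries $1\{j\notin F\}\prod_{l\le\gamma,\,l\notin I}M_{lj}$. Independence across folds and the Schur product theorem give
$$\operatorname{Var}L^\circ\le\sum_{I\ne\emptyset}c_I^\top G_I\,c_I,$$
where $G_I$ is the entrywise product of the $G_l$ with $l\in I$. We always have $\|c_I\|^2\le p(5\Lambda)^{2(\gamma-|I|)}$.

If $|I|\ge2$, then $\|G_I\|\le\Lambda^{|I|-1}$ by (A1) and Schur's inequality. Such a term is at most $C\Lambda^{2\gamma}p$.

If $|I|=1$, then (5) and (6) also give $\|c_I\|^2\le C\Lambda^{2\gamma-1}k+Cp(\Lambda^3\kappa)^{\gamma-1}$. Using $p/n\le k\kappa$, we find
$$\Lambda(1+p/n)\|c_I\|^2\le C\Lambda^{2\gamma}p+C\Lambda^{3\gamma-2}pk\kappa^\gamma.$$

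Thus $\operatorname{Var}L^\circ\le C\Lambda^{3\gamma}t_\gamma^2$. By Chebyshev's inequality, with probability tending to one,
$$|L(\gamma)-P_\gamma|\le P_\gamma/2+\Lambda^{2\gamma}t_\gamma\qquad\text{for all }\gamma\in\Gamma.\tag{7}$$
Under $H_0$ we have $P_\gamma=0$. Together with (i), this shows that the Type I error tends to zero.

**(iii) Power.** On the event (7), acceptance implies $P_\gamma\le4\Lambda^{2\gamma}t_\gamma$. By (6), $\sum_{j\in F}\beta_j^{*2}\le C\Lambda^3h$. Hölder's inequality then gives
$$\|\beta^*\|^2\le C\Lambda^3h+C\Lambda^4s^{1-2/\gamma}t_\gamma^{2/\gamma}\qquad(\gamma\in\Gamma).\tag{8}$$

Since $\kappa^{g/2}\sqrt k\le1$, we have $t_\gamma\ge t_g/2$ for all $\gamma\ge g$. For these $\gamma$,
$$s^{1-2/\gamma}t_\gamma^{2/\gamma}\ge\tfrac12\min\{s,\ s^{1-2/g}t_g^{2/g}\}.$$
So the powers above $g$ change $R$ by at most a factor of two. If $p>k^2$, then $R=h+s$ and (5) suffices.

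In all cases, outside an event of probability $o(1)$, acceptance implies $n\|\beta\|^2\le C\Lambda^4R$ by (5) and (8). This is impossible on $\Theta_1(\Lambda^5R)$. ∎

## Appendix C. Tools for the lower bounds

Put
$$D=\lceil\log n\rceil,\qquad u=1/D,\qquad \rho=u\sqrt\kappa,\qquad \sigma^2=1-\rho^2.$$
We construct linear models with error variance $\sigma^2$, in which each linear predictor is marginally $N(0,\rho^2)$. Dividing $Y$ by $\sigma$ restores unit error variance. Lemma 5 transfers the constructions to logistic regression.

The first lemma shows that a variable carrying little information about the other data can be concealed among the nuisance covariates. We write $\mathcal I$ for mutual information.

**Lemma 3.** *Suppose $k\to\infty$ and $k^2=o(q)$. Let $V\sim N(0,I_n)$ and $\mathcal O$ be jointly distributed with $\mathcal I(V;\mathcal O)=o(k)$. Independently, let $v\in\mathbb R^q$ equal $k^{-1/2}$ on a uniformly random set of $k$ positions and zero elsewhere, and let $\mathbb Z'$ be a standard Gaussian $n\times q$ matrix. Put*
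$$\mathbb Z=Vv^\top+\mathbb Z'(I-vv^\top).\tag{9}$$
*Then the law of $(\mathbb Z,\mathcal O)$ is within $o(1)$ in total variation of the product of the standard Gaussian law and the law of $\mathcal O$.*

*Proof.* Let $\mathcal L$ be the density of $(V,\mathcal O)$ relative to the product of its marginals. The density of $(\mathbb Z,\mathcal O)$ relative to the stated product law is $E_v\mathcal L(\mathbb Zv,\mathcal O)$. Replace $\mathcal L$ by $\bar{\mathcal L}=\mathcal L1\{\mathcal L\le e^k\}$. By Markov's inequality for $(\log\mathcal L)_+$, this removes mass at most $\{\mathcal I(V;\mathcal O)+1\}/k=o(1)$.

Gaussian hypercontractivity (Nelson, 1973) states that $Ef(V)f(V')\le\{Ef(V)^{1+r}\}^{2/(1+r)}$ for $f\ge0$ and standard Gaussian vectors $V,V'$ with cross-covariance $rI$, $0\le r\le1$. For each value of $\mathcal O$, we have $E_V\bar{\mathcal L}^{1+r}\le e^{kr}$.

Take $r=\langle v,v'\rangle=|S\cap S'|/k$, where $S$ and $S'$ are the supports of two independent copies of $v$. The second moment of the truncated density is then at most
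$$Ee^{2|S\cap S'|}\le\{1+(e^2-1)k/q\}^k=1+o(1).$$
Here we used the comparison between sampling without and with replacement (Hoeffding, 1963). The mean of the truncated density tends to one, so that density converges to one in $L^2$. ∎

**A Gaussian family.** Let $\delta,b\in\mathbb R^p$ have disjoint supports. They represent signal and bias. Put $x=\delta+b$ and $y_j=|\delta_j|+|b_j|/\rho$, and let a bar over a vector denote division by $\sqrt n$. We call a prior on $(\delta,b)$ *hidden* if, uniformly on its support,
$$\|\delta\|^2=o(u^2k),\qquad \|y\|^2=o(n),$$
and if two independent draws satisfy $\log Ee^{C\langle y,y'\rangle}=o(k)$ for every fixed $C$.

Given $(\delta,b)$, generate each row from independent $Y\sim N(0,1)$, $\xi\sim N(0,I_p)$ and $N$ by setting
$$X=\bar xY+\xi,\qquad \eta=\rho^2Y+\sigma^2\langle\bar x,\xi\rangle+(\sigma^2\rho^2-\sigma^4\|\bar x\|^2)^{1/2}N.\tag{10}$$
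The square root exists because $\|\bar x\|^2=o(\rho^2)$. Direct calculation gives $\operatorname{Var}\eta=\operatorname{Cov}(\eta,Y)=\rho^2$ and $\operatorname{Cov}(X,\eta)=\operatorname{Cov}(X,Y)=\bar x$. Hence $Y-\eta\sim N(0,\sigma^2)$ is independent of $(X,\eta)$.

Define
$$V=(\eta-\langle X,\bar\delta\rangle)/c_\delta,\qquad c_\delta^2=\rho^2-\|\bar\delta\|^2+\|\bar\delta\|^4=\rho^2\{1+o(1)\}.$$
Then $V$ is standard normal, and
$$\alpha:=\operatorname{Cov}(V,Y)=\frac{\rho^2-\|\bar\delta\|^2}{c_\delta},\qquad \bar z:=\operatorname{Cov}(X,V)=\frac{\bar b-\|\bar\delta\|^2\bar x}{c_\delta}.$$
In particular, $|\alpha|\le2\rho$ and $|\bar x_j|+|\bar z_j|\le Cy_j/\sqrt n$.

Now form $\mathbb Z$ by (9). Given $(\delta,b,v)$, the data follow a linear model with Gaussian design, $\beta=\bar\delta$, $\vartheta=c_\delta v$ and $\|\Sigma-I\|=o(1)$. The law of $(\mathbb X,Y)$ depends only on $x$.

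**Lemma 4.** *Under a hidden prior, the $n$ rows satisfy $\mathcal I(V;\mathbb X,Y)=o(k)$.*

*Proof.* The mutual information is at most the Kullback–Leibler divergence of the law of $(\mathbb X,Y,V)$ from the standard Gaussian law. This divergence is at most $\log(1+\chi^2)$.

Let $I+H$ be the covariance of one row $(X,Y,V)$. Gaussian integration gives $1+\chi^2=E\det(I-HH')^{-n/2}$, where $H'$ is an independent copy of $H$. Let $P=(\bar x,\bar z)$, a $p\times2$ matrix. Then $H=\operatorname{diag}(P,I_2)\,G\operatorname{diag}(P,I_2)^\top$, with
$$G=\begin{pmatrix}\operatorname{diag}(1,0)&I_2\\ I_2&A\end{pmatrix},\qquad A=\begin{pmatrix}0&\alpha\\ \alpha&0\end{pmatrix}.$$
Therefore $\det(I-HH')=\det(I_4-GMG'M^\top)$, where $M=\operatorname{diag}(P^\top P',I_2)$.

This determinant is a polynomial with bounded coefficients in the entries of $P^\top P'$. It equals $(1-\alpha\alpha')^2$ when these entries vanish, and each entry is at most $C\langle y,y'\rangle/n=o(1)$ in absolute value. Hence
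$$1+\chi^2\le E\exp(Cn\rho^2+C\langle y,y'\rangle)=e^{o(k)}.\qquad∎$$

**Dual functions.** Let $\mathrm{He}_j$ be the Hermite polynomials, with $E\,\mathrm{He}_j(N)^2=j!$, and let $D_0=\lceil2/\epsilon\rceil$. There are bounded functions $\varphi_l$, $1\le l\le D_0$, such that
$$E\{\varphi_l(N)\mathrm{He}_j(N)\}=1\{j=l\}\qquad(0\le j\le D_0).$$
To obtain them, invert the Gram matrix of the functions $\mathrm{He}_j1_{[-1,1]}$. After symmetrizing, $\varphi_l$ has the parity of $l$.

**Lemma 5.** *Let $\mu$ be the logistic function. There are a constant $c_0>0$ and a randomized map of the responses with the following property. Suppose that, given $(\mathbb W,\theta)$, the $Y_i$ are independent $N(W_i\theta,\sigma^2)$, and that each $W_i\theta$ is marginally $N(0,\rho^2)$. After the map, the joint law is within $o(1)$ in total variation of the one with logistic responses and parameter $c_0\theta/\sigma$.*

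*Proof.* For small $c_0$, the function $Q=1/2+\sum_{l=1}^{D_0}c_0^l\mu^{(l)}(0)\varphi_l$ takes values in $[0,1]$. Replace $Y_i$ by a Bernoulli variable with mean $Q(Y_i/\sigma)$. The functions $t\mapsto EQ(t+N)$ and $t\mapsto\mu(c_0t)$ have equal derivatives at zero through order $D_0$, and bounded derivatives of order $D_0+1$. The total variation error is therefore at most $Cn\rho^{D_0+1}=o(1)$. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

By Lemmas 3–5, when $k\to\infty$ it suffices to find two hidden priors with the following properties:

- The null prior has $\delta=0$.
- The alternative prior has $\|\delta\|_0\le s$ and $\|\delta\|^2\gg R_0/\log^{13}n$.
- The two laws of $(\mathbb X,Y)$ are within $o(1)$ in total variation.

**Case 1: $s\le\max(h,D)$.** Suppose first that $h\ge1$, so that $k\ge\sqrt n$. Let $x$ have a single nonzero entry, equal to $u^2\sqrt h$. The point masses at $(\delta,b)=(0,x)$ and $(x,0)$ are hidden, since $\|y\|^2\le u^2k$ and $\|x\|^2=u^4h$. They give the same law of $(\mathbb X,Y)$. Also $R_0\le2Dh$, so $\|x\|^2\ge u^5R_0/2$.

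If $h<1$, then $R_0\le2D$. Take $\Sigma=I$ and $\vartheta=0$, and compare $\beta=0$ with a vector whose only nonzero entry is $u/\sqrt n$. In either model, the Kullback–Leibler divergence is at most $u^2/2$, which tends to zero.

**Case 2: $s>\max(h,D)$.** Here $k\ge s\to\infty$. Let $\lambda=\min\{\sqrt{pk},n,p\}$, and put
$$\tau_*^2=\min\Big\{1,\ \frac{\sqrt p+h+\kappa\lambda}{s},\ \Big(\frac{\sqrt p+h}{s}\Big)^{1/2}\Big\},\qquad \tau=u^6\tau_*.$$
Checking the three possible values of $\lambda$, and using $s\le k$, gives $h+\kappa\lambda\ge\min\{s,\kappa\sqrt{pk}\}$. Also $s\tau_*^2\ge h$. Hence $R_0\le2s\tau_*^2$. The definition of $\tau_*$ further gives
$$s\tau_*^l\le\sqrt p+h+\kappa^{l/2}\lambda\qquad(l=2,4,\dots).\tag{11}$$

*The priors.* Draw the coordinates independently according to the following table, where $T\in[-1,1]$ is drawn afresh for each coordinate. With the remaining probability, $\delta_j=b_j=0$.

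| Type | Probability | $(\delta_j,b_j)$ |
|---|---|---|
| weak bias | $\lambda/(4p)$ | $(0,u\rho T)$ |
| strong bias | $h/(4p)$ | $(0,u^2T)$ |
| signal (alternative only) | $s/(4p)$ | $(\pm\tau,0)$, with a fair sign |

Under the alternative, $T$ is uniform. To define its law under the null, let $P_j$ be the Legendre polynomials and put
$$\chi_l(t)=\sum_{j=0}^D(j+\tfrac12)\frac{P_j^{(l)}(0)}{l!}P_j(t).$$
Then $\int_{-1}^1t^j\chi_l(t)\,dt=1\{j=l\}$ for $0\le j\le D$. Markov's inequality for derivatives of polynomials gives $|\chi_l|\le2D^{2l+2}$ on $[-1,1]$.

Start from the density $1/2$ for both bias types. For each even $l$ with $2\le l\le D$, act according to a largest term on the right of (11):

- If it is $\kappa^{l/2}\lambda$, add $s\tau^l\chi_l/\{\lambda(u\rho)^l\}$ to the weak-bias density.
- If it is $h$, add $s\tau^l\chi_l/(hu^{2l})$ to the strong-bias density.
- If it is $\sqrt p$, do nothing.

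Each added multiple of $\chi_l$ has coefficient at most $3u^{4l}$. The total perturbation is thus $O(D^{-2})$ and integrates to zero, so both results are probability densities.

In the first two cases, the $l$th moments of $x_j$ agree under the two priors. Odd moments of order at most $D$ agree as well, and $|x_j|\le u$. The difference $\varepsilon_l$ between the $l$th moments therefore satisfies
$$|\varepsilon_l|\le u^{12}/\sqrt p\quad(l\le D),\qquad |\varepsilon_l|\le2u^D\quad(l>D).$$

*The laws of $(\mathbb X,Y)$.* The first equation in (10) defines these laws for every $x$. Condition on $Y$. With probability tending to one, $\varpi=\|Y\|/\sqrt n\le2$. The columns of $\mathbb X$ are independent, and their components orthogonal to $Y$ have the same law under both priors. The component along $Y/\|Y\|$ is distributed as $\varpi x_j+N$. Its density relative to $N(0,1)$ is
$$\pi=\sum_{l\ge0}\varpi^lE(x_j^l)\,\mathrm{He}_l/l!.\tag{12}$$
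The atom of $x_j$ at zero gives $\pi\ge1/4$. The chi-squared divergence for one column is therefore at most $4\sum_l4^l\varepsilon_l^2/l!=o(1/p)$. So the two laws of $(\mathbb X,Y)$ are within $o(1)$.

*The priors can be made hidden.* Condition each prior on having at most $\lambda/u$ weak and at most $h/u$ strong coordinates. Under the alternative, also require between $s/8$ and $s$ signal coordinates. These events have probability tending to one, by the Markov and Chernoff inequalities. Conditioning thus changes the laws above by $o(1)$.

Weak and signal coordinates have $y_j\le u$, and strong coordinates have $y_j\le u/\sqrt\kappa$. Hence $\|\delta\|^2\le u^{12}k$ and $\|y\|^2\le u\lambda+2uk=o(n)$.

Consider $\langle y,y'\rangle$ for two independent draws. Coordinates that are strong in at least one draw contribute at most $3uk$. The others contribute at most $u^2$ times the number of coordinates that are weak or signal in both draws. Before conditioning, this number is binomial with mean at most $(\lambda+s)^2/(16p)\le k$. It follows that $\log Ee^{C\langle y,y'\rangle}=O(uk)+o(1)=o(k)$.

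Finally, the alternative has $\|\delta\|^2\ge s\tau^2/8\ge u^{12}R_0/16$. This proves Theorem 2. ∎

**Proof of Proposition 1.** Let the entries of $x$ independently equal $u\rho$ with probability $\lambda/(4p)$, and zero otherwise. Condition on having between $\lambda/8$ and $\lambda$ nonzero entries. Then $u^4\kappa\lambda/8\le\|x\|^2\le u^4k$. By the calculation above, the priors $(0,x)$ and $(x,0)$ are hidden. They give the same law of $(\mathbb X,Y)$, so Lemmas 3–5 make them indistinguishable.

A rotation of $\mathbb X$ turns each alternative into a one-sparse alternative with the same norm, and it preserves the spectrum of $\Sigma$. An invariant test has the same power at both. ∎

## Appendix E. Proof of Theorem 3

We construct two joint laws of $(\mathbb W,\theta,Y)$, one for each hypothesis. In both, $Y$ given $(\mathbb W,\theta)$ follows the linear model, but $\theta$ may depend on $\mathbb W$.

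Put
$$\tau_*^2=\min\{1,\ \inf_\gamma(t_\gamma/s)^{2/\gamma}\},\qquad \tau=u^3\tau_*.$$
Since $h\le\sqrt p\le s$, we have $s\tau_*^2\ge h$, and so $R\le2s\tau_*^2$.

**The alternative.** Use (9) and (10) with $b=0$. Let the $\delta_j$ independently equal $\pm\tau$, with a fair sign, with probability $s/(4p)$, and zero otherwise. Condition on having between $s/8$ and $s$ nonzero entries, which changes the law by $o(1)$. Then
$$u^6R/16\le\|\delta\|^2\le u^6k,$$
so the prior is hidden. Before conditioning, the even moments of $\delta_j$ are $\nu_l=s\tau^l/(4p)$ for $l\ge2$.

Let $\ell$ be the largest even integer with $\kappa^{\ell/2}\sqrt k\ge1$. Then $2\le\ell\le1/\epsilon$. From $s\tau_*^l\le t_l$, we obtain, for even $l\ge2$,
$$\nu_l\le u^{2l}\rho^l\sqrt{k/p}\quad(l\le\ell),\qquad \nu_l\le u^{3l}/\sqrt p\quad(l>\ell).\tag{13}$$
Using $s\le k$, $\sqrt p\ge k^2/n$ and $k\ge n^{3/4}$, we also have
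$$\frac{(s\tau_*^2)^2}{p}\le\frac{st_4}{p}\le\frac{2n}{k}+\frac{k^{3/2}}{n}\le\frac{3k}{\sqrt n}.$$
Consequently,
$$p\nu_2^2\le u^{10}\rho^2\sqrt n.\tag{14}$$

**The null.** Define the even function
$$f=\sum_{l=2,4,\dots,\ell}\nu_l\rho^{-l}\varphi_l,$$
and write $f_l=E\{f(N)\mathrm{He}_l(N)\}$ and $Ef^2=Ef(N)^2$. Then $f_0=0$, the odd $f_l$ vanish, and $f_l=\nu_l\rho^{-l}$ for even $2\le l\le\ell$. By (13) and $p\ge k^4/n^2\ge k$,
$$\|f\|_\infty\le Cu^4\sqrt{k/p}\le\tfrac12,\qquad pEf^2\le Cu^8k.$$
For large $n$ we have $l(2\rho)^{2l}\le\kappa^l$ for all $l\ge1$, and $\kappa^{\ell+2}k<1$ by the choice of $\ell$. Hence
$$p\sum_{l>\ell}l(2\rho)^{2l}f_l^2/l!\le Cu^8.\tag{15}$$

Draw independent $V,e\sim N(0,I_n)$, and put $Y=\rho V+\sigma e$. Given $(V,e)$, draw the columns of $\mathbb X$ independently, with density $1+f(\langle\,\cdot\,,V/\|V\|\rangle)$ relative to $N(0,I_n)$. Form $\mathbb Z$ by (9). Given $(\mathbb W,v)$, the response follows the null model with $\vartheta=\rho v$. Moreover,
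$$\mathcal I(V;\mathbb X,Y)\le pEf^2+\tfrac n2\log(1/\sigma^2)=o(k).$$
Lemma 3 therefore applies under both hypotheses.

**The design is nearly standard Gaussian.** Let $\omega$ be the inner product of two independent uniform unit vectors in dimension $n$ or $n-1$. Since $\sqrt n\,\omega$ is uniformly sub-Gaussian,
$$E\exp(a_n|\omega|+a_n'\omega^2)\to1\quad\text{whenever }a_n=o(\sqrt n)\text{ and }a_n'=o(n).\tag{16}$$
Under the null, the density of $\mathbb X$ relative to the standard Gaussian law has second moment
$$E\Big(1+\sum_{l\ge2}f_l^2\omega^l/l!\Big)^p\le E\exp(pEf^2\,\omega^2)\to1.$$
Together with Lemma 3, this shows that the null law of $\mathbb W$ is within $o(1)$ of the standard Gaussian law.

**The two laws of $(\mathbb X,Y)$ are close.** Under both hypotheses, $Y\sim N(0,I_n)$. Under the null, let $r=\langle V,Y\rangle/(\|V\|\|Y\|)$ and $\varpi=\|Y\|/\sqrt n$. Condition on $(Y,r)$, restricted to the event
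$$|r-\rho|+|\varpi-1|\le D/\sqrt n.$$
This event has probability tending to one, and on it $0<r\le2\rho$. Conditionally,
$$V/\|V\|=rY/\|Y\|+\sqrt{1-r^2}\,V^\perp,$$
where $V^\perp$ is uniform on the unit sphere orthogonal to $Y$.

For independent standard normal $w$ and $\zeta$, expand
$$1+f(rw+\sqrt{1-r^2}\,\zeta)=\sum_{j\ge0}c_j(w)\,\mathrm{He}_j(\zeta)/\sqrt{j!}.$$
The Hermite addition formula gives
$$c_0=1+\sum_{l\ge2}\frac{r^lf_l}{l!}\mathrm{He}_l,\qquad Ec_1^2\le\sum_{l\ge2}\frac{l\,r^{2l-2}f_l^2}{l!},\qquad \sum_{j\ge1}Ec_j^2\le Ef^2.$$
Also $c_0\ge1/2$, because $c_0$ is an average of $1+f$. By (14) and (15),
$$pEc_1^2\le C\rho^{-2}(p\nu_2^2+1)=o(\sqrt n).$$

Let $\mathcal Q$ be the law of $p$ independent columns with density $c_0(\langle\,\cdot\,,Y/\|Y\|\rangle)$ relative to $N(0,I_n)$. The conditional null density of $\mathbb X$ relative to $\mathcal Q$ has second moment
$$E\Big\{1+\sum_{j\ge1}\omega^jE(c_j^2/c_0)\Big\}^p\le E\exp\big(2pEc_1^2\,|\omega|+2pEf^2\,\omega^2\big),$$
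where $\omega$ is the inner product of two independent copies of $V^\perp$. By (16), this tends to one. So the conditional null law of $\mathbb X$ is within $o(1)$ of $\mathcal Q$.

Under the unconditioned alternative prior, the columns are independent given $Y$, and their density (12) is at least $3/4$. The chi-squared divergence of $c_0$ from that density, multiplied by $p$, is at most
$$2p\sum_{l=2,4,\dots}\frac{(r^lf_l-\varpi^l\nu_l)^2}{l!}\le Cp\nu_2^2\,\frac{D^2}{n\rho^2}+Cu^8=o(1).$$
For $l\le\ell$ we used $f_l=\nu_l\rho^{-l}$ and (14). For $l>\ell$ we used (13) and (15). The two laws of $(\mathbb X,Y)$ are therefore within $o(1)$. By Lemma 3, so are the two laws of $(\mathbb W,Y)$.

**Conclusion.** Denote the joint laws by $\mathbf P_0$ and $\mathbf P_1$, after dividing $Y$ by $\sigma$ or applying Lemma 5. Their parameters lie in $\Theta_0$ and $\Theta_1(R/\log^{13}n)$, respectively, and both design marginals are within $o(1)$ of the standard Gaussian law. For any test $\Psi$, and with $\Sigma=I$,
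$$E\sup_{\Theta_0}E(\Psi\mid\mathbb W)+E\sup_{\Theta_1(R/\log^{13}n)}E(1-\Psi\mid\mathbb W)\ \ge\ E_{\mathbf P_0}\Psi+E_{\mathbf P_1}(1-\Psi)-o(1)\ \ge\ 1-o(1).\qquad∎$$
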